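# Tight Bounds on Observability for Tracking a Circular Trajectory with Pairs of Limited-Range Sensors and their Application to Dipole Kakeya Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stationary range sensors are needed to keep the observability of a target within a factor $1-\varepsilon$ of the best that a sensor pair can provide. We use the Zhou–Tokekar bound on the inverse condition number and add the assumption that the sensing range is one. For one target on a circle, we determine this number up to absolute constants, for every speed bound, every $\varepsilon\le1/20$ and every radius at least $\varepsilon$. For a fixed circle and a speed bound of at most $\varepsilon^{a}$, with fixed $a>1/6$, it is $\Theta(\varepsilon^{-2/3}\log^{-1/3}(1/\varepsilon))$. The matching deployment uses a Besicovitch set.

The same lower bound shows that a bounded planar set containing a unit distance in every direction has lower box dimension at least $2/3$. This improves the bound $4/7$ of Shmerkin and Yu and matches their example. We also determine, up to a factor subpolynomial in $1/\varepsilon$, how many sensors are needed to assign disjoint pairs to $L$ targets anywhere in a square of side at least one.

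## I. Introduction

The accuracy of range-only tracking depends on where the sensors stand relative to the target. Zhou and Tokekar [1], [2] quantified this for a target with unknown control input. They bounded the inverse condition number of the observability matrix from below and selected sensor pairs to make this bound large. They simulated best-pair selection on a circular trajectory and proposed area coverage as further work. We study how far their observability guarantee can be improved when both the sensor positions and the selection rule are optimal.

Assignment of given sensors in pairs was studied earlier by Isler et al. [3]. Tekdas and Isler [4] and Bercea et al. [5] gave approximation algorithms for placing sensors so that every location is seen by a suitable pair. Our question concerns the size of the optimal placement itself.

The closest earlier work comes from fractal geometry. A *dipole Kakeya set* contains two points at unit distance in every direction. Shmerkin and Yu [6] proved that a compact planar set of this kind has lower box dimension at least $4/7$, and constructed one with lower box dimension at most $2/3$. Both their problem and tracking on a circle ask for a circle to be approximated by sums of two points from small sets. We know of no improvement to their planar bounds.

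Our first contribution is a lower bound for such approximations that is sharp up to a constant, including its logarithmic factor. It bounds the number of sensors needed on a circle and closes the gap between $4/7$ and $2/3$ (Section III). Our second contribution is a matching deployment (Section IV-A). For example, on a fixed circle in the limit of zero speed, the least worst-case relative loss achievable with $N$ sensors is $\Theta(N^{-3/2}(\log N)^{-1/2})$.

Our third contribution is a nearly matching pair of bounds for $L$ targets in a square (Sections III and IV-B). For one target with a fixed positive speed bound, $\varepsilon^{-3/2+o(1)}$ sensors are necessary and sufficient. The planar $L^{3/2}\times L^{3/2}\to L^{3/4}$ estimate for triangle averages of Iosevich, Palsson and Sovine [7], adapted to right isosceles triangles, gives the lower exponent $5/4$.

## II. Problem Formulation for Sensor Deployment

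We identify the plane with $\mathbb C$. Logarithms have base two. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, unless a parameter is declared fixed.

Let $p\ne q$ be sensors, and let $t$ be a target whose unknown input has norm at most $u$. The observability matrix in [1] has three rows: $t-p$, $t-q$ and the input. Let $\lambda_1\le\lambda_2$ be the eigenvalues of $(p-t)(p-t)^T+(q-t)(q-t)^T$. By [1, Theorem 1], the inverse condition number is at least
$$\omega(p,q,t)=\sqrt{\frac{\lambda_1}{\lambda_2+u^2}}.$$
An input of norm $u$ along the top eigenvector attains this value. Any improvement of the guarantee must therefore come from the geometry.

Without a limit on the range, two remote sensors make $\omega$ arbitrarily close to one on any bounded set. We therefore assume a finite sensing range and take it as the unit of length. We set $\omega=0$ if either sensor is farther than one from $t$. The largest possible value is then
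$$\omega^*=(1+u^2)^{-1/2},$$
attained by perpendicular sensors at distance one. A pair is *$\varepsilon$-good at $t$* if $\omega(p,q,t)\ge(1-\varepsilon)\omega^*$. Unless stated otherwise, $0<\varepsilon\le1/20$ and $u\ge0$. Sensors may be placed at any distinct points of the plane.

**Problem 1 (Circular Trajectory).** Given a circle $\Gamma$ of radius $R\ge\varepsilon$, find the least number $N_\Gamma$ of sensors that provide an $\varepsilon$-good pair at every $t\in\Gamma$.

**Problem 2 (Area).** Given a square $\Omega$ of area $|\Omega|\ge1$ and an integer $L\ge1$, find the least number $N_\Omega$ of sensors with the following property. Any targets $t_1,\dots,t_L\in\Omega$, possibly coincident, can be assigned disjoint pairs of total value at least $(1-\varepsilon)L\omega^*$.

The speed enters our bounds through
$$\beta=\frac{u^2}{1+u^2},\qquad \eta=\min\{1,\varepsilon/\beta\}\in[\varepsilon,1].$$
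We will see that $\eta$ is the tolerance in the sensor–target distance. For Problem 1 we also need
$$W=\min\Big\{1,\ R,\ \sqrt{\tfrac{\eta R}{|R-1|}}\Big\},\qquad \Lambda=\log\Big(2+\frac{W^3}{\varepsilon R^2}\Big),$$
$$h=\min\big\{\eta,\ \sqrt{\varepsilon W},\ (\varepsilon^2R\Lambda)^{1/3}\big\}.\tag{1}$$
Division by zero is read as $+\infty$. Since $R\ge\varepsilon$, we have $\varepsilon\le h\le W$. One sensor can serve only $O(W)$ of the trajectory's length. Our main result, Theorems 3 and 5 together, is
$$N_\Gamma\asymp R/h.$$

## III. Bounding the Observability

We begin with the shape of a good pair. Define the *apex* of an ordered pair as
$$a(p,q)=\tfrac12\big((1-i)p+(1+i)q\big).$$
It is the unique point $t$ with $q-t=i(p-t)$.

**Theorem 1.** Let $0<\varepsilon\le1/10$.

(a) If a pair is $\varepsilon$-good at $t$, then it can be ordered so that
$$|t-a(p,q)|\le3\varepsilon,\qquad \big||p-q|-\sqrt2\big|\le7\eta.$$
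Moreover, $|p-t|^2$ and $|q-t|^2$ lie in $[1-4\eta,1]$, and $\lambda_1\ge(1-2\varepsilon)(1-2\eta)$.

(b) If $|p-t|,|q-t|\in[1-\eta/8,1]$ and $|(q-t)-i(p-t)|\le\varepsilon/4$, then the pair is $\varepsilon$-good at $t$.

The theorems of this section are proved in the appendix.

An apex is a sum of two terms, one for each sensor. The next theorem limits how many separated points of a circle such sums can approximate.

**Theorem 2.** Let $0<\delta,\varphi\le1$, and let $(V,E)$ be a finite simple bipartite graph. Give each vertex $x$ a position $P(x)\in\mathbb C$, with repetitions allowed, and each edge $e$ an angle $\theta_e\in\mathbb R/2\pi\mathbb Z$. Suppose that:

1. the angles of distinct edges are at least $\delta$ apart;
2. $|P(x)+P(y)-\exp(i\theta_e)|\le3\delta$ for every edge $e=xy$;
3. the angles at each vertex lie in an arc of length $\varphi$.

Then
$$|E|\lesssim|V|\left(\frac{\log(2+\varphi^3/\delta)}{\delta}\right)^{1/3}.$$

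The proof counts paths of length two, as in Erdős's bound for unit distances [8]. With approximate distances, this count deteriorates when the angles at a vertex cluster, a difficulty familiar from Wolff's two-ends argument [9]. We direct each edge toward the endpoint at which the nearby angles are more spread out. We then count paths whose two edges point to the middle vertex. The outer vertices of these paths have clustered angles, and condition 1 allows few such vertices.

**Theorem 3.** For Problem 1, $N_\Gamma\gtrsim R/h$.

Theorem 2 also determines the least lower box dimension of a planar dipole Kakeya set.

**Corollary 1.** Let $A\subset\mathbb C$ be bounded, and suppose that $A-A$ contains the unit circle. For $0<\delta\le1/2$, the set $A$ meets $\gtrsim\delta^{-2/3}\log^{-1/3}(1/\delta)$ squares of a grid of side $\delta$. Hence its lower box dimension is at least $2/3$, which is sharp by the example in [6].

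*Proof.* Choose $\gtrsim1/\delta$ unit vectors that are pairwise at least $7\delta$ apart, and write each as $x-y$ with $x,y\in A$. Take two copies of the set of grid squares meeting $A$. Join the square of $x$ in the first copy to the square of $y$ in the second. The position of a square is its centre in the first copy and minus its centre in the second.

Each edge approximates its unit vector within $\sqrt2\delta$, so the graph is simple. Split each vertex into seven, according to a partition of the circle into seven equal arcs. Now apply Theorem 2 with $\varphi=1$. ∎

For an area, the constraint on $|p-q|$ in Theorem 1 also limits the number of useful pairs.

**Theorem 4.** There is an absolute constant $C$ such that, for Problem 2,
$$N_\Omega\gtrsim|\Omega|\left(\frac L\eta+\frac1\varepsilon\sqrt{\frac L\eta}\;2^{-C\sqrt{\log(1/\eta)}}\right).$$

## IV. Deployment Algorithms

### A. A deployment of optimal order for Problem 1

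We combine a sparse chain of sensors with a small dense cluster. While the target crosses a short arc, one chain sensor stays assigned to it, and its partner changes along a segment inside the cluster. A similar transfer of short arcs appears in [6].

The direction of each segment is prescribed. Its position can be changed by moving the chain sensor. We can therefore overlap the segments as in a Besicovitch set. The following lemma is a discrete form of the classical construction; see Keich [10].

**Lemma 1.** Let $0<\delta\le\ell$, and fix an interval of directions of length $0<\varphi\le1$. There is a finite set $B$, within $O(\ell)$ of the origin, with
$$|B|\lesssim\frac\ell\delta+\frac{\varphi\ell^2}{\delta^2\log(2+\varphi\ell/\delta)},$$
whose $O(\delta)$-neighbourhood contains a segment of length $\ell$ in each of these directions.

*Proof.* Rotate so that the directions have slopes $dx/dy\in[0,2\varphi)$. Let $m$ be the least positive integer with $2^m\ge2\varphi\ell/\delta$. Then $2^m\le4\ell/\delta$ and $2^m\asymp2+\varphi\ell/\delta$. For $b\in\{0,1\}^m$ put
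$$f_b(y)=\delta\sum_{j=1}^m b_j2^{m-j}\Big(\frac y\ell-\frac jm\Big),\qquad 0\le y\le\ell.$$
Every required slope is within $\delta/\ell$ of the slope of some $f_b$, and $|f_b|\le4\ell$. Let $B$ consist of the points $(x,y)\in\delta\mathbb Z^2$ with $0\le y\le\ell$ and $|x-f_b(y)|\le\delta$ for some $b$. Only the size of $B$ remains to be checked.

Suppose $y/\ell\in[(k-1)/m,k/m]$. The terms with $j>k$ contribute at most $3\delta2^{m-k}/m$ in absolute value. There are $2^k$ choices of $b_1,\dots,b_k$, so the row at height $y$ has $O(2^m/m+2^k)$ points. Each $k$ accounts for $O(\ell/(\delta m))$ rows. Summing gives $|B|\lesssim\ell2^m/(\delta m)$, as required. ∎

**Algorithm 1: Deployment for a Circle.** Let $c>0$ be a small absolute constant and let $\rho=1-\eta/16$. Cover $\Gamma$ by $O(R/W)$ arcs of length $cW$. For each arc $\gamma:[0,cW]\to\Gamma$, parametrized by length, do the following.

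1. Let $z$ be the point at distance $\rho$ from $\gamma(0)$ along the inward normal.
2. Apply Lemma 1 to the directions $(1-i)\gamma'(s)$, with $\ell=\sqrt2ch$, $\delta=c\varepsilon$ and $\varphi=W/R$. Place sensors on $z+B$.
3. For each integer $0\le j\le W/h$, let $t_j=\gamma(jch)$. Choose $q_j$ so that the segment $q_j+[0,ch](1-i)\gamma'(jch)$ lies within $O(c\varepsilon)$ of $z+B$. Place a sensor at $p_j=t_j-i(q_j-t_j)$.

**Theorem 5.** Algorithm 1 uses $O(R/h)$ sensors and provides an $\varepsilon$-good pair at every point of $\Gamma$.

*Proof.* Let $t=\gamma(s)$ with $jch\le s\le(j+1)ch$. The ideal partner of $p_j$ is
$$q^*=t+i(p_j-t)=q_j+(1-i)(t-t_j).$$
Since $h^2\le\varepsilon R$, this point is within $c^2\varepsilon$ of the segment in step 3. Hence some sensor $q\in z+B$ satisfies $|q-q^*|=O(c\varepsilon)$. Also $|q-z|=O(ch)=O(c\eta)$.

By the law of cosines and the definition of $W$,
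$$\big||t-z|^2-\rho^2\big|=2R|R-\rho|\big(1-\cos(s/R)\big)\le\frac{c^2W^2(|R-1|+\eta)}R\le2c^2\eta.$$
Thus $|q-t|$ and $|p_j-t|=|q^*-t|$ both equal $\rho+O(c\eta)$. These implied constants do not depend on $c$, so Theorem 1(b) applies when $c$ is small enough.

Fix such a $c$. The number of sensors used for one arc is
$$\lesssim\frac Wh+\frac h\varepsilon+\frac Wh\cdot\frac{h^3/(\varepsilon^2R)}{\log(2+Wh/(R\varepsilon))}.$$
The second term is at most $W/h$ by (1). If $h^3\le\varepsilon^2R$, so is the third. Otherwise $(Wh/(R\varepsilon))^3\ge W^3/(\varepsilon R^2)$, so the logarithm is at least $\Lambda/3$, while $h^3/(\varepsilon^2R)\le\Lambda$. Each of the $O(R/W)$ arcs therefore uses $O(W/h)$ sensors. ∎

### B. Area deployment for greedy pair assignment

The greedy algorithm of [1] repeatedly selects the most valuable triple of two free sensors and one unassigned target. It is a $1/3$-approximation in general. On the next deployment it achieves a factor $1-\varepsilon$. The sensors lie on parallel lines, as in the train-track examples of Katz and Tao [11].

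**Theorem 6.** For Problem 2,
$$N_\Omega\lesssim|\Omega|\left(\frac L\eta+\frac1\varepsilon\sqrt{\frac L\eta}\right).$$
This bound is attained by a deployment on which the greedy algorithm gives each of the $L$ targets an $\varepsilon$-good pair.

*Proof.* Take $\Omega$ to be axis-parallel, and put
$$\rho=1-\frac\eta{16},\quad \tau=\frac\eta{400},\quad b=\frac{\min\{1,\sqrt{L\eta}\}}{20},\quad g=b\sqrt{\frac\tau{2L}},\quad \nu=\min\Big\{\frac\varepsilon{16},\frac g2\Big\}.$$
Then $g\le\tau\le b^2$. Let $F$ consist of the points of $g\mathbb Z$ within $5b^2$ of $b\mathbb Z\cup(b\mathbb Z+\sqrt2\rho)$. Place sensors at the points of $F\times\nu\mathbb Z$ within distance one of $\Omega$. The set $F$ has $O(b/g)=O(\sqrt{L/\eta})$ points per unit length, and $1/\nu\lesssim1/\varepsilon+\sqrt{L/\eta}$. This gives the stated size.

We show that every $t\in\Omega$ has $2L$ disjoint $\varepsilon$-good pairs. Choose $x_0\in b\mathbb Z$ within $b/2$ of $\operatorname{Re}t-\rho/\sqrt2$. Take any $x\in g\mathbb Z$ within $b^2$ of $x_0$, and put $\alpha=\operatorname{Re}t-x$. Then $|\alpha-\rho/\sqrt2|\le b$.

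On this range, $\psi(\alpha)=\sqrt{\rho^2-\alpha^2}$ satisfies $|\psi''|\le6$. Since $\psi'(\rho/\sqrt2)=-1$,
$$|\alpha+\psi(\alpha)-\sqrt2\rho|\le3b^2.$$
Take any $x'\in g\mathbb Z$ within $\tau$ of $\operatorname{Re}t+\psi(\alpha)$, and put $\alpha'=x'-\operatorname{Re}t$. Then $x,x'\in F$. The points
$$p=t+\alpha'+i\alpha,\qquad q=t-\alpha+i\alpha'$$
have abscissas $x'$ and $x$. They satisfy $q-t=i(p-t)$ and $\big||p-t|-\rho\big|\le\tau$. Rounding their ordinates to $\nu\mathbb Z$ gives an $\varepsilon$-good pair by Theorem 1(b).

There are at least $(b^2/g)(\tau/g)=2L$ choices of $(x,x')$. Different choices give points $p$ at least $g$ apart, and likewise for $q$, so rounding does not merge them. Every $p$ is to the right of $t$ and every $q$ is to its left. The pairs are therefore disjoint.

Before any greedy round, at most $2L-2$ sensors are in use. Each unassigned target still has a free $\varepsilon$-good pair, so the selected triple is $\varepsilon$-good. ∎

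**Remark 1.** For one target and a fixed circle or square, Theorems 3–6 give the following numbers of sensors as $\varepsilon\to0$.

| | $u=0$ | fixed $u>0$ |
|---|---|---|
| Circle | $\Theta\big(\varepsilon^{-2/3}\log^{-1/3}(1/\varepsilon)\big)$ | $\Theta(\varepsilon^{-1})$ |
| Square | $\Theta(\varepsilon^{-1})$ | $\varepsilon^{-3/2+o(1)}$ |

The first entry also holds for $u\le\varepsilon^a$, with any fixed $a>1/6$. In that case $\eta\ge\varepsilon^{2/3-c'}$ for some fixed $c'>0$, and $W\gtrsim\sqrt\eta$. Hence $\Lambda\asymp\log(1/\varepsilon)$, and the third term in (1) is the smallest for small $\varepsilon$.

## V. Conclusion

We determined, up to absolute constants, how many limited-range sensors are needed for near-optimal pairwise observability on a circle. The lower bound also gives the sharp lower box dimension of planar dipole Kakeya sets. For a square, our bounds differ by a factor $2^{O(\sqrt{\log(1/\eta)})}$, in addition to a constant. This factor is bounded when $u^2\le\varepsilon$, and we have not determined the exact order otherwise. Several targets on one trajectory, and teams of three or more sensors, remain to be studied.

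## Appendix

### Proof for Theorem 1

Write $\lambda_1=m-d$ and $\lambda_2=m+d$. Let $x\le y$ be the distances from $t$ to the two apexes $a(p,q)$ and $a(q,p)$. Direct expansion gives
$$2m=|p-t|^2+|q-t|^2=x^2+y^2,\qquad 2d=|(p-t)^2+(q-t)^2|=2xy.$$
When both sensors are in range, $0<m\le1$ and
$$\Big(\frac\omega{\omega^*}\Big)^2=\frac{m-d}{(1-\beta)(m+d)+\beta}.\tag{2}$$
The denominator is at least $(1-\beta)m+\beta\ge m$. In particular, $\omega\le\omega^*$.

(a) For a good pair, (2) is at least $1-2\varepsilon$. Hence $d\le2\varepsilon m$, so $xy\le2\varepsilon y^2$ and $x\le2\sqrt2\varepsilon\le3\varepsilon$. Equation (2) also gives
$$1-2\varepsilon\le\frac m{(1-\beta)m+\beta}\le1-\beta(1-m),$$
so $1-m\le2\eta$. This proves the claims about $\lambda_1$ and the two sensor–target distances.

Finally, $2\ge y^2\ge2-4\eta-9\varepsilon^2\ge2-5\eta$, so $|y-\sqrt2|\le4\eta$. The apexes are $|p-q|$ apart. Therefore $\big|y-|p-q|\big|\le x\le3\eta$, which gives the bound on $|p-q|$.

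(b) Factoring the sum of squares gives $2d\le(\varepsilon/4)\cdot2$. Also $1-m\le\eta/4$ and $\beta\eta\le\varepsilon$. By (2),
$$1-\Big(\frac\omega{\omega^*}\Big)^2\le\frac{2d+\beta(1-m)}m\le\frac{3\varepsilon/4}{3/4}=\varepsilon.$$
Hence $\omega\ge(1-\varepsilon)\omega^*$. ∎

### Proof for Theorem 2

Let $K=\lfloor|E|/(3|V|)\rfloor$. We may assume $K\ge2$. Differences of angles denote distances on $\mathbb R/2\pi\mathbb Z$.

*Orientation.* For an edge $e$ at a vertex $z$, let $\rho(z,e)$ be the least $r$ such that at least $K$ edges at $z$, counting $e$, have angles within $r$ of $\theta_e$. Put $\rho(z,e)=\infty$ if $z$ has degree below $K$. Then $\rho(z,e)>0$, and fewer than $K$ edges $f$ at $z$ satisfy $|\theta_f-\theta_e|<\rho(z,e)$.

Direct each edge toward the endpoint with the larger value of $\rho$, breaking ties arbitrarily. A *wedge* is an ordered pair $(e,f)$ of edges with a common head $z$ such that
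$$|\theta_e-\theta_f|\ge\max\{\rho(z,e),\rho(z,f)\}.$$
A vertex of indegree $d_z$ is the head of at least $d_z^2-2Kd_z$ wedges. By Cauchy–Schwarz,
$$\#\text{wedges}\ge\frac{|E|^2}{|V|}-2K|E|\ge K|E|.\tag{3}$$

*Localization.* Every wedge satisfies $r/2<|\theta_e-\theta_f|\le r$ for one scale $r=2^{-k}\varphi\ge\delta$, where $k\ge0$ is an integer. Fix $r$. Partition the circle into arcs $I$ of length between $r/2$ and $r$, and let $I^+$ be the closed $2r$-neighbourhood of $I$. Let $V_I$ be the set of vertices having at least $K$ edges with angles in $I^+$.

The arc $I^+$ contains $O(r/\delta)$ angles, and each angle belongs to $O(1)$ of these arcs. Hence
$$|V_I|\lesssim\frac r{\delta K},\qquad\sum_I|V_I|\lesssim\frac{|E|}K.\tag{4}$$

Consider a wedge $(e,f)$ of scale $r$, with head $z$, respective tails $x$ and $y$, and $\theta_e\in I$. The orientation gives
$$\rho(x,e)\le\rho(z,e)\le r,\qquad \rho(y,f)\le\rho(z,f)\le r.$$
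Thus $x,y\in V_I$. We now count these wedges in two ways.

*First count.* Since the graph is simple, $e$ and $y$ determine $f$. By (4), there are $O(|E|r/(\delta K))$ wedges of scale $r$.

*Second count.* Fix $x$ and $y$. Choose real representatives with $|\theta_f-\theta_e|\le r\le1$. Subtracting condition 2 for the two edges gives
$$P(y)-P(x)=2i\sin\Big(\frac{\theta_f-\theta_e}2\Big)\exp\Big(i\,\frac{\theta_e+\theta_f}2\Big)+O(\delta).$$
The chord on the right has length $\asymp r$. Fix the sign of $\theta_f-\theta_e$. The length of the chord then determines $\theta_f-\theta_e$ up to $O(\delta)$. Its direction determines the mean angle up to $O(\delta/r)$.

So $\theta_e$ is confined to two arcs of length $O(\delta/r)$, which leaves $O(1/r)$ choices of $e$. Each choice determines $f$. By (4), the number of wedges of scale $r$ is
$$\lesssim\frac1r\sum_I|V_I|^2\lesssim\frac{|E|}{\delta K^2}.$$

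*Summation.* Combining both counts with (3),
$$K|E|\lesssim\frac{|E|}{\delta K^2}\sum_{k\ge0}\min\{1,2^{-k}\varphi K\}\lesssim\frac{|E|}{\delta K^2}\log(2+\varphi K).$$
Put $X=K\delta^{1/3}$ and $Y=\varphi\delta^{-1/3}$. Then
$$X^3\lesssim\log(2+XY)\le\log(2+X)+\log(2+Y).$$
Either $X=O(1)$, or the first logarithm can be absorbed on the left. In both cases $X^3\lesssim\log(2+Y^3)$. Since $|E|<3(K+1)|V|$, the theorem follows. ∎

### Proof for Theorem 3

Centre $\Gamma$ at the origin and consider a feasible deployment of $N$ sensors. We use the fact that a circle has length at most $2\pi r$ inside any disc of radius $r$.

By Theorem 1(a), a sensor $p$ can belong to a good pair only on
$$\Gamma_p=\{t\in\Gamma:1-4\eta\le|t-p|^2\le1\}.$$
We have $|t-p|^2=R^2+|p|^2-2R|p|\cos\theta$, where $\theta$ is the angle between $t$ and $p$. So $\Gamma_p$ consists of at most two arcs. We claim that they have length $O(W)$.

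Their length is at most $2\pi\min\{1,R\}$. If $|R-1|<8\eta$, this is already $O(W)$. Otherwise, a nonempty $\Gamma_p$ forces $|p|\ge|R-1|-4\eta\ge|R-1|/2$. On $\Gamma_p$, the value $\cos\theta$ lies in an interval of length $2\eta/(R|p|)$. Since $\arccos$ is Hölder continuous with exponent $1/2$, the arcs have length $O(\sqrt{\eta R/|R-1|})$. This proves the claim.

We now treat the three terms of (1).

*The bound $N\gtrsim R/\sqrt{\varepsilon W}$.* Divide $\Gamma$ into $\asymp R/W$ arcs of length $\asymp W$. Each $\Gamma_p$ meets $O(1)$ of them. An arc that meets $\Gamma_p$ for exactly $n$ sensors is covered by at most $n^2$ discs of radius $3\varepsilon$, centred at their apexes. Hence $n\gtrsim\sqrt{W/\varepsilon}$. Summing over the arcs gives the bound.

*The bound $N\gtrsim R/\eta$.* For $\eta>1/10$ this follows from the previous bound. Otherwise, a good pair has $\lambda_1\ge1/2$. One of its sensors $p$ then satisfies $|\langle p-t,v\rangle|\ge1/2$, where $v$ is the unit tangent at $t$. At such a point, the derivative of $|t-p|^2$ along $\Gamma$ has absolute value at least one.

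This function is monotone on each of two semicircles, and its value at the point lies in $[1-4\eta,1]$. Each sensor therefore accounts for length at most $8\eta$, so $8\eta N\ge2\pi R$.

*The bound $N\gtrsim R/(\varepsilon^2R\Lambda)^{1/3}$.* A maximal $7\varepsilon$-separated subset of $\Gamma$ has at least $R/(7\varepsilon)$ points. For each such point $t$, choose a good ordered pair $(p,q)$ whose apex is within $3\varepsilon$ of $t$.

Take two copies of the sensor set. Join $p$ in the first copy to $q$ in the second by an edge of angle $\arg t$, and put
$$P(p)=\frac{(1-i)p}{2R},\qquad P(q)=\frac{(1+i)q}{2R}.$$
The graph is simple, because no apex is within $3\varepsilon$ of two chosen points. By the claim, each vertex can be split into $O(1)$ vertices, each of whose angles lie in an arc of length $W/R$.

Theorem 2 now applies with $\delta=\varepsilon/R$ and $\varphi=W/R$. It gives $R/\varepsilon\lesssim N(R\Lambda/\varepsilon)^{1/3}$, which is the required bound. ∎

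### Proof for Theorem 4

Consider a feasible deployment of $N$ sensors, and put all targets at one point $t\in\Omega$. At least $L/2$ of the assigned pairs are $2\varepsilon$-good. By Theorem 1(a), at least $L$ sensors satisfy $1-8\eta\le|p-t|^2\le1$. Integrating over $t$ gives $8\pi\eta N\ge L|\Omega|$, which is the first term.

Call an ordered pair *admissible* if $\big||p-q|-\sqrt2\big|\le14\eta$, and say that it *covers* the disc of radius $6\varepsilon$ about its apex. Every point of $\Omega$ is covered by at least $L/2$ admissible pairs. We count these pairs by comparing successive scales in Fourier space, in the spirit of the high–low method [12]. We stop refining a pair once its endpoints lie in crowded cells.

Put
$$T=\frac{\sqrt{L/\eta}}\varepsilon,\qquad M=2^{\lceil\sqrt{\log(2/\eta)}\rceil},\qquad J=\lfloor\log_M(1/\eta)\rfloor,\qquad r_j=M^{-j}.$$
Then $\eta\le r_J<M\eta$. Use nested grids of sides $r_0,\dots,r_J$, and let $n_j(p)$ be the number of sensors in the $r_j$-cell of $p$.

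*Step 1: classes.* At most $N/T$ unit cells contain more than $T$ sensors. Admissible pairs with a sensor in such a cell cover area $O(N/T)$. Discard the sensors in these cells.

For each remaining sensor define
$$\ell_j(p)=\min\{3J,\lfloor\log_M(T/n_j(p))\rfloor\}.$$
A *$j$-class* consists of all sensors with a given sequence $(\ell_0,\dots,\ell_j)$. These sequences are nonnegative and nondecreasing, so there are at most $2^{4J+1}$ classes for each $j$. Sensors in the same $r_j$-cell belong to the same $j$-class.

Call scale $j$ *heavy* for $(p,q)$ if $\ell_j(p)+\ell_j(q)<3j$. Let $H_j$ count the ordered pairs, allowing $p=q$, that have no heavy scale before $j$ and satisfy $\big||p-q|-\sqrt2\big|\le17r_j$.

*Step 2: counting pairs.* We claim that
$$H_j\lesssim Z\,r_jTN,\qquad\text{where } Z=(J+1)M^2\,2^{4J+1}.\tag{5}$$
Let $\sigma$ be the uniform probability measure on the circle of radius $\sqrt2$ about the origin. We use the standard estimate $|\hat\sigma(\xi)|\lesssim(1+|\xi|)^{-1/2}$ [13]. Let $G_k(x)=r_k^{-2}\exp(-\pi|x|^2/r_k^2)$, so that $\hat G_k(\xi)=\exp(-\pi r_k^2|\xi|^2)$.

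Fix $j$-classes $X$ and $Y$ with no heavy scale before $j$. For $k\le j$ put
$$I_k=\sum_{p\in X,\,q\in Y}(\sigma*G_k)(p-q),\qquad \mathcal E_k(X)=\sum_{p,p'\in X}G_k(p-p').$$
Each $r_k$-cell contains at most $TM^{-\ell_k(X)}$ points of $X$. Hence $\mathcal E_k(X)\lesssim r_k^{-2}TM^{-\ell_k(X)}|X|$, and likewise for $Y$. By monotonicity and the choice of $X$ and $Y$, we have $\ell_k(X)+\ell_k(Y)\ge3k-3$ for all $k\le j$. Thus
$$\sqrt{\mathcal E_k(X)\mathcal E_k(Y)}\lesssim r_k^{-1/2}M^{3/2}T\sqrt{|X||Y|}.$$

For $k\ge1$,
$$|\hat\sigma|\,|\hat G_k-\hat G_{k-1}|\lesssim|\xi|^{-1/2}\min\{1,r_{k-1}^2|\xi|^2\}\,\hat G_k\lesssim(Mr_k)^{1/2}\hat G_k.$$
Fourier inversion and Cauchy–Schwarz therefore give
$$|I_k-I_{k-1}|\lesssim(Mr_k)^{1/2}\sqrt{\mathcal E_k(X)\mathcal E_k(Y)}\lesssim M^2T\sqrt{|X||Y|}.$$
The same final bound holds for $I_0$, since $|\hat\sigma|\le1$. So $I_j\lesssim(J+1)M^2T\sqrt{|X||Y|}$.

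All terms of $I_j$ are nonnegative. A pair in $X\times Y$ counted by $H_j$ contributes $\gtrsim1/r_j$, because an arc of length $r_j$ in the support of $\sigma$ lies within $18r_j$ of $p-q$. Summing over pairs of classes, and using $(\sum_X\sqrt{|X|})^2\le2^{4J+1}N$, proves (5).

*Step 3: covered area.* Suppose that the first heavy scale of an admissible pair $(p,q)$ is $j$. Both values of $\ell_j$ are then below $3J$, so
$$n_j(p)\,n_j(q)\ge T^2M^{-\ell_j(p)-\ell_j(q)-2}\ge T^2r_j^3/M.$$
Every sensor pair from the same two $r_j$-cells is counted by $H_j$, since $14\eta+2\sqrt2r_j\le17r_j$. By (5), there are $O(ZMN/(Tr_j^2))$ such pairs of cells. The sensor pairs from one pair of cells cover area $O(r_j^2)$, because $\varepsilon\le r_j$. Summing over $j$, the admissible pairs with a heavy scale cover area $O(JZMN/T)$.

Every remaining point of $\Omega$ is covered at least $L/2$ times by admissible pairs with no heavy scale. There are at most $H_J$ such pairs, so these points have area
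$$\lesssim\frac{\varepsilon^2H_J}L\lesssim\frac{\varepsilon^2ZM\eta TN}L=\frac{ZMN}T.$$
Altogether $|\Omega|\lesssim(J+1)ZMN/T$. Since $J\le\sqrt{\log(2/\eta)}$, we have $(J+1)ZM\lesssim2^{C\sqrt{\log(1/\eta)}}$. This gives the second term. ∎
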